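# A short proof of convexity for the Pinker–Larson contingent labor model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pinker and Larson (2003) model the use of contingent workers and overtime under uncertain demand as a dynamic program with continuous decisions. Their main theorem says that every cost-to-go function is jointly convex in the workload and the unused labor guarantee, and that every staffing decision is a convex minimization problem. We prove this theorem by one short induction, under the model's usual conditions of non-negative costs and finite mean demand. The method is to charge guaranteed shifts when they are used or expire, which makes the cost-to-go non-decreasing in both state variables. The same induction shows that total expected cost is convex in the contingent pool size when the regular staff is fixed. An example with random absenteeism shows that this cost need not be jointly convex in the two staff sizes.

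*Keywords:* Manpower planning; Dynamic programming; Convexity

## 1. Introduction and literature review

A firm that keeps workers on call often promises to pay for a minimum number of shifts. Its manager must then follow two quantities, the work waiting to be done and the paid shifts not yet used. Pinker and Larson (2003) formulate this problem as a stochastic dynamic program. Their Proposition 1 states that the program is convex, and their descriptions of the optimal policies rest on it.

The theorem is not immediate. Calling $u$ workers changes the unused guarantee from $\kappa$ to $[\kappa-u]^+$. This is a convex function, but the cost-to-go *decreases* with the guarantee, so the composition rule for convex functions does not apply. The original proof uses four lemmas. For contingent labor it separates the regions $u>\kappa$ and $u\le\kappa$, and then considers two kinds of convex combinations across their boundary. For overtime it changes variables and compares minima over state-dependent intervals. It also uses two facts that are justified only by their economic meaning: more work cannot lower cost, and one more guaranteed shift saves at most one shift's wage.

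In this paper we add the wage value of the unused guarantee to the cost-to-go. The two facts just mentioned then say precisely that the new function is non-decreasing. The property of being convex and non-decreasing passes from each stage to the preceding one by the composition rule. Thus both facts are proved along with the theorem, and no division into regions or separate treatment of the last stages is needed.

The tools are classical. Adding a linear function of the state to a value function is a standard device of inventory theory, associated with Veinott (1965); see also Porteus (2002). Smith and McCardle (2002) give a general account of inductions that carry convexity and monotonicity together. The labor guarantee resembles the total minimum commitment in the supply contracts of Bassok and Anupindi (1997), Chen and Krass (2001) and Wang et al. (2017), and Yuan et al. (2015) treat such contracts by a change of state variable. Those papers concern storable goods, whereas here idle capacity is lost. Our contribution is to apply these standard devices to the staffing model. We know of no later proof of its convexity theorem than that of Pinker and Larson (2003). Their paper draws on the thesis of Pinker (1996), whose text we have not examined.

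Section 2 recalls the model and Section 3 states the results. Section 4 gives the example and Section 5 concludes. The proofs are in Appendix A.

## 2. Model formulation

### 2.1. Definitions and assumptions

*Staff.* The staff $S=(N,M)$ has $N$ regular and $M$ contingent workers for a horizon of $V$ periods. The contingent workers are guaranteed $MGV$ shifts in total, where $0\le G\le 1$.

*Order of events.* Each period has two stages, so $t=1,\dots,2V$. In an odd stage, work $\phi_t$ arrives, $n_t\le N$ regular workers attend, and the manager calls $u\in[0,M]$ contingent shifts. In an even stage, further work $\theta_t$ arrives and the manager uses $\omega\ge0$ overtime shifts. As in the original analysis, $u$ and $\omega$ are real numbers.

*Demand and productivity.* The productivities $\pi_{\rm rw},\pi_{\rm cw},\pi_{\rm ot}$ of regular, contingent and overtime shifts are positive. We write $\phi'_t=\phi_t-\pi_{\rm rw}n_t$. The random inputs of different stages are independent and have finite means. Their distributions are otherwise arbitrary and do not depend on $M$.

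*Overtime.* Overtime in a period is at most $\mathrm{OT}(S)=\mathrm{OT}_{\rm rw}\bar N+\mathrm{OT}_{\rm cw}M$. Here $\bar N$ is the expected attendance and $\mathrm{OT}_{\rm rw},\mathrm{OT}_{\rm cw}\ge0$.

*Cost parameters.* The three kinds of shift cost $c_{\rm rw},c_{\rm cw},c_{\rm ot}$, and each contingent worker carries a fixed cost $c_{\rm f}$. A unit of backlog left in even stage $t$ costs $c_t$, where $c_t=c_{\rm b}$ for $t<2V$ and $c_{2V}=c_{\rm B}$. All these costs are non-negative, and no ordering among them is assumed.

### 2.2. Pool sizing problem formulation

The state $(x,\kappa)$ consists of the workload, net of committed capacity, and the unused guarantee. It lies in $\mathbb R\times[0,\infty)$ in odd stages and in $[0,\infty)^2$ in even stages. Write $[y]^+=\max(y,0)$ and put $f_{2V+1}=0$. For odd $t$ the cost-to-go is

$$
f_t(x,\kappa)=\min_{0\le u\le M}\Big\{c_{\rm cw}[u-\kappa]^+ +E\,f_{t+1}\big([x-\pi_{\rm cw}u+\theta_{t+1}]^+,\,[\kappa-u]^+\big)\Big\}, \tag{1}
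$$

and for even $t$ it is

$$
f_t(x,\kappa)=\min_{0\le \omega\le \min(x/\pi_{\rm ot},\,\mathrm{OT}(S))}\Big\{c_{\rm ot}\omega+c_t(x-\pi_{\rm ot}\omega)+E\,f_{t+1}\big(x-\pi_{\rm ot}\omega+\phi'_{t+1},\,\kappa\big)\Big\}. \tag{2}
$$

The system starts without backlog, so the workload after the first arrival is $\phi'_1$. The pool sizing problem is to choose integers $N,M\ge0$, possibly under side constraints, to minimize

$$
C(N,M)=c_{\rm rw}NV+c_{\rm f}M+c_{\rm cw}MGV+E\,f_1(\phi'_1,MGV). \tag{3}
$$

## 3. Analysis

The assumptions of Section 2.1 hold throughout.

### 3.1. Dynamic optimization

The following is Proposition 1 of Pinker and Larson (2003).

**Proposition 1.** *For every $t$, the function $f_t$ is jointly convex in $(x,\kappa)$. In every state, the choice of $u$ in (1) and the choice of $\omega$ in (2) are convex minimization problems.*

**Proof.** Given in Appendix A. □

The proof works with

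$$
g_t(x,\kappa)=f_t(x,\kappa)+c_{\rm cw}\kappa. \tag{4}
$$

This is the cost-to-go of a firm that pays for each contingent shift when it is worked and pays for any unused guarantee at the end. Such a firm makes the same decisions as before. For it, however, the guarantee and the workload are both liabilities.

### 3.2. Pool-sizing problem

Pinker and Larson (2003, Section 3.2) report that $C$ was convex in their computations, but they do not prove it. Our induction gives convexity in the contingent pool size.

**Proposition 2.** *For each fixed $N$, the function $C(N,M)$ is convex in the real variable $M\ge0$.*

**Proof.** Given in Appendix A. □

In particular, the increments $C(N,M+1)-C(N,M)$ are non-decreasing. For fixed $N$, binary search on their sign therefore finds a best $M$ in any finite interval of integers.

## 4. Numerical example

Proposition 2 does not extend to joint convexity in $(N,M)$. Take $V=G=1$, unit productivities, no overtime and $c_{\rm B}>0$. Let $\phi_1=2$, $\theta_2=0$ and $n_1\sim\mathrm{Binomial}(N,1/2)$. All $M$ contingent shifts are prepaid, so it is optimal to use them all, and

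$$
C(N,M)=c_{\rm rw}N+(c_{\rm f}+c_{\rm cw})M+c_{\rm B}\,E[2-M-n_1]^+ .
$$

At $(N,M)=(0,2)$, $(2,1)$ and $(4,0)$ the expectation equals $0$, $1/4$ and $3/8$, respectively. The second point is the midpoint of the other two, yet

$$
C(2,1)-\tfrac12\big(C(0,2)+C(4,0)\big)=c_{\rm B}/16>0 .
$$

## 5. Conclusions

The difficulty in proving convexity for this model comes from treating the guarantee as paid in advance. Once that payment is deferred, each stage preserves convex non-decreasing functions, and the theorem follows by one induction. The argument also justifies binary search over the contingent pool size for a fixed regular staff. A search over both staff sizes cannot in general rely on joint convexity.

## Appendix A. Proofs

We use three textbook rules (Rockafellar, 1970, Section 5; Boyd and Vandenberghe, 2004, Section 3.2).

**Property A.1.** *Sums, non-negative multiples, positive parts and finite expectations of convex functions are convex.*

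**Property A.2.** *Let $g$ be convex on a product of intervals, and let $(h_1,\dots,h_k)$ take values there. Suppose that for each $i$, either $h_i$ is affine, or $h_i$ is convex and $g$ is non-decreasing in its $i$th argument. Then $g(h_1,\dots,h_k)$ is convex.*

**Property A.3.** *If $H(z,a)$ is jointly convex and bounded below on a convex set $D$, then $\inf\{H(z,a):(z,a)\in D\}$ is convex in $z$.*

**Proof of Proposition 1.** Let $g_t$ be given by (4). Add $c_{\rm cw}\kappa$ to both sides of (1) and use the identity

$$
\kappa+[u-\kappa]^+=u+[\kappa-u]^+ .
$$

For odd $t$ this gives

$$
g_t(x,\kappa)=\min_{0\le u\le M}\Big\{c_{\rm cw}u+E\,g_{t+1}\big([x-\pi_{\rm cw}u+\theta_{t+1}]^+,\,[\kappa-u]^+\big)\Big\}. \tag{A.1}
$$

For even $t$ we have

$$
g_t(x,\kappa)=\min_{0\le\omega\le \mathrm{OT}(S)}\Big\{c_{\rm ot}\omega+c_t[x-\pi_{\rm ot}\omega]^+ +E\,g_{t+1}\big([x-\pi_{\rm ot}\omega]^+ +\phi'_{t+1},\,\kappa\big)\Big\}. \tag{A.2}
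$$

Indeed, for $\omega\le x/\pi_{\rm ot}$ the expression in braces is the objective of (2) plus $c_{\rm cw}\kappa$. Beyond $x/\pi_{\rm ot}$ only the term $c_{\rm ot}\omega$ changes, so the additional values of $\omega$ do not lower the minimum.

We show by backward induction that $g_t$ is *jointly convex, and non-decreasing in $x$ and in $\kappa$*. This holds for $g_{2V+1}=c_{\rm cw}\kappa$. Suppose it holds for $g_{t+1}$. Each positive part in (A.1) and (A.2), and each argument of $g_{t+1}$, is jointly convex in the state and the decision, and non-decreasing in the state. By Properties A.1 and A.2 and the induction hypothesis, the same is true of the expression in braces. Minimizing over the decision preserves convexity by Property A.3. It preserves monotonicity because the decision interval does not depend on the state. This completes the induction.

Hence $f_t=g_t-c_{\rm cw}\kappa$ is convex. On their feasible intervals, the objectives of (1) and (2) equal the convex objectives of (A.1) and (A.2) minus $c_{\rm cw}\kappa$. Both decisions are therefore convex minimization problems.

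Finally, the expectations and minima exist at each step of the induction. The integrands are monotone in the random input, hence measurable. Choosing the decision $0$ and using the finite means gives, recursively, $0\le f_t(x,\kappa)\le K_t(1+|x|)$ for constants $K_t$. Each expression in braces in (A.1) and (A.2) is thus a finite convex function of the decision on all of $\mathbb R$. It is therefore continuous and attains its minimum on a compact interval. □

**Proof of Proposition 2.** Fix $N$ and regard $M\ge0$ as a third argument of $g_t$. Repeat the induction with the hypothesis that $g_{t+1}$ is jointly convex in $(x,\kappa,M)$ and non-decreasing in $x$ and $\kappa$. The argument $M$ is passed to $g_{t+1}$ unchanged, so Property A.2 applies without monotonicity in $M$. The constraints $0\le u\le M$ and $0\le\omega\le \mathrm{OT}_{\rm rw}\bar N+\mathrm{OT}_{\rm cw}M$ are linear in $M$ and the decision, so Property A.3 applies. They do not involve $(x,\kappa)$, so monotonicity is preserved as before. Thus $g_1(x,\kappa,M)$ is jointly convex. By (3) and (4),

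$$
C(N,M)=c_{\rm rw}NV+c_{\rm f}M+E\,g_1(\phi'_1,MGV,M),
$$

which is convex in $M$. □
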